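\documentclass[10pt]{llncs}
\usepackage{amsmath, amssymb}
\usepackage{algpseudocode,algorithm}

\newcommand{\argmax}{\operatornamewithlimits{\mathrm{arg\,max}}}
\newcommand{\bo}{\boldsymbol{o}}
\newcommand{\bq}{\boldsymbol{q}}
\newcommand{\bs}{\boldsymbol{s}}
\newcommand{\bv}{\boldsymbol{v}}
\newcommand{\bw}{\boldsymbol{w}}
\newcommand{\bx}{\boldsymbol{x}}
\newcommand{\by}{\boldsymbol{y}}
\newcommand{\bz}{\boldsymbol{z}}
\newcommand{\bzero}{\boldsymbol{0}}

\title{The cost of derandomization for nonmonotone $k$-submodular maximization}
\author{Claude}
\date{Autonomous unpublished manuscript}
\institute{}

\begin{document}
\maketitle
\begin{abstract}
A nonnegative $k$-submodular function on $n$ elements can be maximized within a factor of $1/2$ by a randomized algorithm with $\mathrm{O}(nk)$ value oracle queries. [Oshima 2016] derandomized the corresponding algorithm for monotone functions, and observed that the method becomes exponential without monotonicity. In this paper, we show that every method does. Any deterministic $1/2$-approximation algorithm needs $2^{\mathrm{\Omega}(\min\{k,\sqrt n\})}$ queries, and for large $n$ and $k$, any deterministic $(1/2-\epsilon)$-approximation algorithm needs $2^{\mathrm{\Omega}(1/\epsilon)}$ queries. We also give a deterministic $(1/2-\epsilon)$-approximation algorithm with $\mathrm{O}(2^{1/\epsilon}nk/\epsilon)$ queries for every $k\geq 3$. It improves the deterministic ratio $1/3$, and its exponent is optimal up to a constant factor.
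\end{abstract}

\section{Introduction}
Let $V$ be a set of $n$ elements. A function $f:2^V\to\mathbb{R}$ is called submodular when $f(A)+f(B)\geq f(A\cup B)+f(A\cap B)$ holds for all $A,B\subseteq V$. For maximizing a nonnegative submodular function given by a value oracle, \cite{BFNS} gave a randomized $1/2$-approximation algorithm. By \cite{FMV}, any larger constant ratio takes exponentially many queries. \cite{BF} reached $1/2$ deterministically with $\mathrm{O}(n^2)$ queries. So randomness saves at most a polynomial factor for this problem.

We study the same issue for $k$-submodular functions \cite{HK}. Here a solution is a vector $\bx\in\{0,1,\ldots,k\}^V$. We call $\bx(e)$ the label of $e$, and we say that $e$ is unassigned if $\bx(e)=0$.

\begin{definition}
A function $f:\{0,1,\ldots,k\}^V\to\mathbb{R}$ is $k$-submodular if all $\bx$ and $\by$ satisfy
\[ f(\bx)+f(\by)\geq f(\bx\sqcap\by)+f(\bx\sqcup\by). \]
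If $\bx(e)$ and $\by(e)$ are distinct and nonzero, both $(\bx\sqcap\by)(e)$ and $(\bx\sqcup\by)(e)$ are $0$. Otherwise they are $\min\{\bx(e),\by(e)\}$ and $\max\{\bx(e),\by(e)\}$, respectively.
\end{definition}

The problem is to maximize a nonnegative $k$-submodular function without constraints. An algorithm has ratio $\alpha$ if, on every input, the (expected) value of its output is at least $\alpha$ times the maximum.

\cite{WZ} proved that the deterministic greedy algorithm has ratio $1/3$. \cite{ITY} gave randomized algorithms with ratio $1/2$ in general and $\frac{k}{2k-1}$ for monotone functions. The randomized ratio for the general case was raised to $\frac{k^2+1}{2k^2+1}$ for $k\geq3$ in \cite{Oshima21}, and to $\frac{k}{2k-1}-\epsilon$ for $k\geq5$ in \cite{Aggarwal}. \cite{Chen} showed that ratio $\frac{k}{2k-1}+\epsilon$ takes exponentially many queries, even for monotone functions.

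For monotone functions, Oshima \cite{Oshima16} obtained $\frac{k}{2k-1}$ deterministically with $\mathrm{O}(n^2k^2)$ queries. That paper left the nonmonotone case open, and pointed out that its method would then keep exponentially many solutions. To our knowledge, $1/3$ is still the best published deterministic ratio for general $k$. We ask whether the exponential growth belongs to the method or to the problem.

In this paper, we show that it belongs to the problem, and we find its rate. Our results hold for $k\geq3$.
\begin{itemize}
\item There is a deterministic $(1/2-\epsilon)$-approximation algorithm with $\mathrm{O}(2^{1/\epsilon}nk/\epsilon)$ queries (Theorems \ref{thm:ratio} and \ref{thm:queries}). If $k\geq1/\epsilon$ and $n\geq1/\epsilon^2$, every deterministic algorithm with this ratio needs $2^{\mathrm{\Omega}(1/\epsilon)}$ queries (Corollary \ref{cor:half}).
\item Every deterministic $1/2$-approximation algorithm needs $2^{\mathrm{\Omega}(\min\{k,\sqrt n\})}$ queries (Corollary \ref{cor:half}). Thus the $1/2$-approximation of \cite{ITY} has no derandomization which is polynomial in $n$ and $k$. For $k=n$ the bound is $2^{\mathrm{\Omega}(\sqrt n)}$, and $2^{\mathrm{O}(\sqrt{n\log n})}$ queries are enough (Theorem \ref{thm:exact}).
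\item For each fixed $k$, every deterministic $\frac{k}{2k-1}$-approximation algorithm needs $2^{\mathrm{\Omega}(n^{1/3})}$ queries (Corollary \ref{cor:fixed}). Thus monotonicity cannot be dropped from the theorem of \cite{Oshima16}.
\end{itemize}
The lower bounds allow arbitrary adaptive queries and unlimited computation.

We use several earlier ideas. Keeping an explicit distribution of solutions is from \cite{BF,Oshima16}. Dividing the elements greedily among several solutions is from \cite{BFG,BF25}, and a random choice between two labels is used in \cite{CCGJWY}. Our hard function is a perturbation of the monotone function of \cite{Chen}, which follows the hidden assignment arguments of \cite{FMV,ITY}. The perturbation depends on the queries of the algorithm. Choosing the function after the queries \cite{NY} and smoothing a maximum by log-sum-exp \cite{Nesterov} are standard in convex optimization. For submodular functions, \cite{AUV} constructs a function which is small on a given random family of sets, and \cite{Knapsack} proves a deterministic $\mathrm{\Omega}(n^{4/3})$ query bound for ratio $1-1/\mathrm{e}$ under a cardinality constraint.

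\section{Preliminary}
We assume $k\geq3$ throughout, and write $[k]=\{1,\ldots,k\}$. The number of assigned elements of $\bx$ is $|\bx|$. We write $\bx\preceq\by$ if $\by(e)=\bx(e)$ whenever $\bx(e)\neq0$. A function is monotone if it is nondecreasing in this order. For $X\subseteq V$, the vector $\bx|_X$ agrees with $\bx$ on $X$ and is $0$ elsewhere. If $\bx(e)=0$ and $i\in[k]$, then $\Delta_{e,i}f(\bx)$ denotes the change of $f$ when $e$ receives the label $i$.

We will use both directions of the next characterization.

\begin{theorem}\label{thm:WZ}{\rm (\cite{WZ} Theorem 7)}
The $k$-submodular functions are exactly the functions which satisfy orthant submodularity,
\[ \Delta_{e,i}f(\bx)\geq\Delta_{e,i}f(\by)\quad(\bx\preceq\by,\ \by(e)=0,\ i\in[k]), \]
and pairwise monotonicity,
\[ \Delta_{e,i}f(\bx)+\Delta_{e,j}f(\bx)\geq0\quad(\bx(e)=0,\ i,j\in[k],\ i\neq j). \]
\end{theorem}

By pairwise monotonicity, some maximizer $\bo$ has no unassigned element. For such $\bo$, let $\bo[\bs]=(\bo\sqcup\bs)\sqcup\bs$. This vector agrees with $\bs$ on the assigned elements of $\bs$, and with $\bo$ on the others. We also define
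\[ u_e(\bs)=\max_{i\neq j}\bigl(\Delta_{e,i}f(\bs)+\Delta_{e,j}f(\bs)\bigr)\quad(\bs(e)=0),\qquad U(\bs)=\sum_{e:\,\bs(e)=0}u_e(\bs). \]
By Theorem \ref{thm:WZ}, $u_e$ is nonnegative and nonincreasing with respect to $\preceq$.

\section{Existing algorithms}
\subsection{A randomized algorithm}
The algorithms of \cite{ITY} start from $\bs=\bzero$ and visit each element $e$ once. They draw its label from a distribution which depends on the $k$ values $\Delta_{e,i}f(\bs)$.

\begin{theorem}{\rm (\cite{ITY})}
For nonnegative $k$-submodular functions, there is a randomized $1/2$-approximation algorithm with $\mathrm{O}(nk)$ queries.
\end{theorem}

During the run, $\bo[\bs]$ moves from $\bo$ to the output. The proof shows that the expectation of $f(\bo[\bs])+f(\bs)$ never decreases.

\subsection{Derandomization for monotone functions}
The algorithm of \cite{Oshima16} stores a distribution of vectors $\bs$. For each element, it updates the distribution by an extreme point of a linear system, and the support grows by at most $k$.

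\begin{theorem}{\rm (\cite{Oshima16} Theorems 3 and 4)}
For nonnegative monotone $k$-submodular functions, there is a deterministic $\frac{k}{2k-1}$-approximation algorithm with $\mathrm{O}(n^2k^2)$ queries.
\end{theorem}

In the monotone case, the decrease of $f(\bo[\bs])$ at $e$ is at most $\Delta_{e,\bo(e)}f(\bs)$. So one inequality for each possible value of $\bo(e)$ is enough. In general, the chosen label may have a negative marginal value at $\bo[\bs]|_{V\setminus\{e\}}$, and this causes an additional decrease. At most one label is negative, but it is unknown and may vary with $\bs$. Trying two labels for every $\bs$ would double the support at every element.

\section{Deterministic algorithm}
In this section, we give an algorithm which doubles the support only $\mathrm{O}(1/\epsilon)$ times. Each time, it assigns a whole block of elements in two ways which differ at every element of the block. The blocks are produced by Algorithm \ref{alg:split}, and the main procedure is Algorithm \ref{alg:main}.

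\begin{algorithm}
\caption{$\mathrm{Split}(\bs,m)$}\label{alg:split}
\begin{algorithmic}
\State{{\bf Input:} A vector $\bs$ and an integer $m\geq1$.}
\State{{\bf Output:} Triples $(B_g,\bx_g,\bx'_g)$ for $g\in[m]$, and numbers $\gamma_e$.}
\State{$B_g\gets\emptyset,\ \bx_g\gets\bs,\ \bx'_g\gets\bs\quad(g\in[m])$.}
\For{each $e$ with $\bs(e)=0$}
  \State{Find $g\in[m]$ and distinct $i,j\in[k]$ maximizing $\Delta_{e,i}f(\bx_g)+\Delta_{e,j}f(\bx'_g)$.}
  \State{Let $\gamma_e$ be the maximum value.}
  \State{$B_g\gets B_g\cup\{e\},\ \bx_g(e)\gets i,\ \bx'_g(e)\gets j$.}
\EndFor
\end{algorithmic}
\end{algorithm}

\begin{algorithm}
\caption{A deterministic algorithm for nonmonotone functions}\label{alg:main}
\begin{algorithmic}
\State{{\bf Input:} A nonnegative $k$-submodular function $f$ and an integer $t\geq2$.}
\State{{\bf Output:} A vector $\bz\in[k]^V$.}
\State{Run $\mathrm{Split}(\bzero,t)$, and let $\mathcal{D}_{2t-2}$ be the list $(\bx_1,\bx'_1,\ldots,\bx_t,\bx'_t)$.}
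\For{$m=2t-2,\ldots,1$}
  \State{Let $\mathcal{D}_{m-1}$ be the empty list.}
  \For{each $\bs$ in $\mathcal{D}_m$}
    \State{Run $\mathrm{Split}(\bs,m)$.}
    \State{Find $g\in[m]$ maximizing $\sum_{e\in B_g}\bigl(m\gamma_e-(m-1)u_e(\bs)\bigr)$.}
    \State{Append $\bx_g$ and $\bx'_g$ to $\mathcal{D}_{m-1}$.}
  \EndFor
\EndFor
\State{\Return{$\bz\in\argmax_{\bs\in\mathcal{D}_0}f(\bs)$}}
\end{algorithmic}
\end{algorithm}

Ties are broken by a fixed rule, and blocks may be empty. We regard each list $\mathcal{D}_m$ as the uniform distribution on its entries, counted with multiplicity.

In the next three lemmas, we consider the output of one call $\mathrm{Split}(\bs,m)$. Put
\[ \Gamma_g=\sum_{e\in B_g}\gamma_e,\qquad \Gamma=\sum_{g=1}^m\Gamma_g,\qquad U_g=\sum_{e\in B_g}u_e(\bs). \]
The blocks partition the unassigned elements of $\bs$, so $\sum_gU_g=U(\bs)$.

\begin{lemma}\label{lem:gain}
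We have $0\leq\gamma_e\leq u_e(\bs)$ for each $e$ with $\bs(e)=0$. For each $g\in[m]$,
\begin{eqnarray}
f(\bx_g)+f(\bx'_g)&=&2f(\bs)+\Gamma_g,\label{eq:gain}\\
U(\bx_g)+U(\bx'_g)&\leq&2(\Gamma-\Gamma_g).\label{eq:next}
\end{eqnarray}
\end{lemma}
\begin{proof}
All vectors in the call are extensions of $\bs$, so orthant submodularity gives $\gamma_e\leq u_e(\bs)$. When $e$ enters $B_g$, the sum $f(\bx_g)+f(\bx'_g)$ grows by $\gamma_e$. This proves (\ref{eq:gain}).

Fix $e$ and $g$, and let $\by,\by'$ be the values of $\bx_g,\bx'_g$ just before $e$ is processed. Let the pairs $\{i,j\}$ and $\{i',j'\}$ attain $u_e(\by)$ and $u_e(\by')$. After exchanging $i'$ and $j'$ if necessary, we have $i\neq i'$ and $j\neq j'$. Then $(g,i,i')$ and $(g,j,j')$ are both candidates for $e$. Hence
\[ 0\leq u_e(\by)+u_e(\by')\leq2\gamma_e. \]
If $e\notin B_g$, then $e$ stays unassigned in $\bx_g\succeq\by$ and $\bx'_g\succeq\by'$, and so $u_e(\bx_g)+u_e(\bx'_g)\leq2\gamma_e$. The sum over these $e$ is (\ref{eq:next}).\qed
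\end{proof}

The next lemma takes the place of monotonicity.

\begin{lemma}\label{lem:loss}
For each $g\in[m]$, we have $f(\bo[\bx_g])+f(\bo[\bx'_g])\geq2f(\bo[\bs])-2U_g+\Gamma_g$.
\end{lemma}
\begin{proof}
Let $A$ be the set of $e\in B_g$ with $\bo(e)\in\{\bx_g(e),\bx'_g(e)\}$, and let $C=B_g\setminus A$.

For $e\in A$, exactly one of $\bo[\bx_g]$ and $\bo[\bx'_g]$ has a label $i\neq\bo(e)$ at $e$. We replace these labels by $\bo(e)$, one element at a time. Consider one replacement, and let $\bv\succeq\bs$ be the vector concerned with $e$ made unassigned. Since $k\geq3$, there is a label $j\in[k]\setminus\{i,\bo(e)\}$. By pairwise monotonicity, the value of the vector grows by
\[ \Delta_{e,\bo(e)}f(\bv)-\Delta_{e,i}f(\bv)\leq\Delta_{e,\bo(e)}f(\bv)+\Delta_{e,j}f(\bv)\leq u_e(\bs)\leq2u_e(\bs)-\gamma_e. \]
After all replacements, the two vectors agree with $\bo[\bs]$ outside $C$, and they have distinct nonzero labels at each element of $C$. So both $\sqcap$ and $\sqcup$ map them to $\bw=\bo[\bs]|_{V\setminus C}$. From $k$-submodularity, we get
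\begin{equation}\label{eq:A}
f(\bo[\bx_g])+f(\bo[\bx'_g])\geq2f(\bw)-\sum_{e\in A}(2u_e(\bs)-\gamma_e).
\end{equation}

For $e\in C$, the labels $i=\bx_g(e)$ and $j=\bx'_g(e)$ both differ from $\bo(e)$. Since $\gamma_e\leq\Delta_{e,i}f(\bs)+\Delta_{e,j}f(\bs)$, we have $2\Delta_{e,\bo(e)}f(\bs)+\gamma_e\leq2u_e(\bs)$. Since $\bw\succeq\bs$, orthant submodularity gives
\begin{equation}\label{eq:C}
2f(\bo[\bs])-2f(\bw)\leq2\sum_{e\in C}\Delta_{e,\bo(e)}f(\bs)\leq\sum_{e\in C}(2u_e(\bs)-\gamma_e).
\end{equation}
The lemma follows from (\ref{eq:A}) and (\ref{eq:C}).\qed
\end{proof}

By (\ref{eq:next}) and Lemma \ref{lem:loss}, the gain of one call bounds the loss of the following call. To use this, we define
\[ \Phi_0(\bs)=f(\bo[\bs])+f(\bs),\qquad\Phi_m(\bs)=\Phi_0(\bs)-\frac{U(\bs)}{m}\quad(m\geq1). \]

\begin{lemma}\label{lem:potential}
If $g$ maximizes $m\Gamma_g-(m-1)U_g$, then $\Phi_{m-1}(\bx_g)+\Phi_{m-1}(\bx'_g)\geq2\Phi_m(\bs)$.
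\end{lemma}
\begin{proof}
From (\ref{eq:gain}) and Lemma \ref{lem:loss}, we get
\[ \frac{\Phi_0(\bx_g)+\Phi_0(\bx'_g)}{2}\geq\Phi_0(\bs)+\Gamma_g-U_g. \]
If $m=1$, this proves the claim, because $\Gamma_1\geq0$ and $U_1=U(\bs)$. If $m\geq2$, we also use (\ref{eq:next}) and obtain
\begin{eqnarray*}
\frac{\Phi_{m-1}(\bx_g)+\Phi_{m-1}(\bx'_g)}{2}-\Phi_m(\bs)&\geq&\Gamma_g-U_g-\frac{\Gamma-\Gamma_g}{m-1}+\frac{U(\bs)}{m}\\
&=&\frac{m\Gamma_g-(m-1)U_g}{m-1}-\frac{m\Gamma-(m-1)U(\bs)}{m(m-1)}.
\end{eqnarray*}
In the last line, the second fraction is the average of the first one over $g\in[m]$. So the difference is nonnegative for the maximizing $g$.\qed
\end{proof}

Now we can bound the approximation ratio.

\begin{theorem}\label{thm:ratio}
Let $\bo$ be a maximizer of a nonnegative $k$-submodular function $f$. The output $\bz$ of Algorithm \ref{alg:main} satisfies
\[ f(\bz)\geq\left(\frac12-\frac1{2t}\right)f(\bo)+\frac12f(\bzero). \]
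\end{theorem}
\begin{proof}
We may assume $\bo\in[k]^V$. Consider the first call $\mathrm{Split}(\bzero,t)$. Both $\sqcap$ and $\sqcup$ map the pair $\bo[\bx_g],\bo[\bx'_g]$ to $\bo|_{V\setminus B_g}$. Hence $f(\bo[\bx_g])+f(\bo[\bx'_g])\geq2f(\bo|_{V\setminus B_g})$. The set function $X\mapsto f(\bo|_X)$ is submodular and $B_1,\ldots,B_t$ partition $V$, so
\[ \sum_{g=1}^t\bigl(f(\bo)-f(\bo|_{V\setminus B_g})\bigr)\leq f(\bo)-f(\bzero)\leq f(\bo). \]
Together with (\ref{eq:gain}) and (\ref{eq:next}), this gives, for $\bs\sim\mathcal{D}_{2t-2}$,
\[ \mathbb{E}[f(\bo[\bs])]\geq\left(1-\frac1t\right)f(\bo),\quad\mathbb{E}[f(\bs)]=f(\bzero)+\frac{\Gamma}{2t},\quad\frac{\mathbb{E}[U(\bs)]}{2t-2}\leq\frac{\Gamma}{2t}. \]
Therefore
\begin{equation}\label{eq:start}
\mathbb{E}_{\bs\sim\mathcal{D}_{2t-2}}[\Phi_{2t-2}(\bs)]\geq\left(1-\frac1t\right)f(\bo)+f(\bzero).
\end{equation}
By Lemma \ref{lem:potential}, for $m=2t-2,\ldots,1$ we have
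\begin{equation}\label{eq:step}
\mathbb{E}_{\bs\sim\mathcal{D}_{m-1}}[\Phi_{m-1}(\bs)]\geq\mathbb{E}_{\bs\sim\mathcal{D}_m}[\Phi_m(\bs)].
\end{equation}
A call with $m=1$ assigns all remaining elements. So each $\bs$ in $\mathcal{D}_0$ satisfies $\bo[\bs]=\bs$ and $\Phi_0(\bs)=2f(\bs)\leq2f(\bz)$. The theorem follows from (\ref{eq:start}) and (\ref{eq:step}).\qed
\end{proof}

For fixed $t$, the number of queries has the same order as that of the randomized algorithm.

\begin{theorem}\label{thm:queries}
Algorithm \ref{alg:main} uses $\mathrm{O}(t4^tnk)$ queries and arithmetic operations.
\end{theorem}
\begin{proof}
For given $e$ and $g$, a best pair $(i,j)$ can be found among the two best labels for $\bx_g$ and the two best labels for $\bx'_g$. So $\mathrm{Split}(\bs,m)$ and the values $u_e(\bs)$ cost $\mathrm{O}(mnk)$. The list $\mathcal{D}_m$ has $t2^{2t-1-m}$ entries. Since $\sum_{m\geq1}m2^{-m}=2$, the total cost is $\mathrm{O}(t4^tnk)$.\qed
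\end{proof}

For $0<\epsilon<1/2$, the choice $t=\lceil1/(2\epsilon)\rceil$ gives ratio $1/2-\epsilon$ with $\mathrm{O}(2^{1/\epsilon}nk/\epsilon)$ queries. The choice $t=\lceil\log_2(nk)\rceil$ gives ratio $1/2-\mathrm{O}(1/\log(nk))$ in polynomial time. We can also use the term $f(\bzero)$ in Theorem \ref{thm:ratio} to reach exactly $1/2$.

\begin{theorem}\label{thm:exact}
There is a deterministic $1/2$-approximation algorithm with $k^22^{\mathrm{O}(\sqrt{n\log k})}$ queries.
\end{theorem}
\begin{proof}
Let $t=\lceil\sqrt{n\log_2k}\rceil$, and partition $V$ into $t$ possibly empty sets of size at most $\lceil n/t\rceil$. For each such set $W$ and each vector in $[k]^W$, fix these labels and run Algorithm \ref{alg:main} on $V\setminus W$. Fixing labels preserves nonnegativity and $k$-submodularity. We return the best result.

Let $\bo\in[k]^V$ be a maximizer. A nonnegative submodular function is subadditive, so some $W$ satisfies $f(\bo|_W)\geq f(\bo)/t$. By Theorem \ref{thm:ratio}, the run which fixes $\bo|_W$ finds a value of at least $(\frac12-\frac1{2t})f(\bo)+\frac12f(\bo|_W)\geq\frac12f(\bo)$. There are at most $tk^{n/t+1}\leq t2^tk$ runs, and Theorem \ref{thm:queries} gives the bound.\qed
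\end{proof}

\section{Lower bound for deterministic algorithms}
In this section, we show that the exponential factors above cannot be avoided. All our lower bounds come from one theorem.

\begin{theorem}\label{thm:lower}
Let $k\geq3$, $L\geq1$ and $n$ be integers with
\begin{equation}\label{eq:size}
n\geq\max\left\{4000L^2,\ \frac{4\cdot10^6L^3}{k-1}\right\}.
\end{equation}
Suppose that a deterministic algorithm makes fewer than $2^L$ queries on every nonnegative $k$-submodular function on $n$ elements. Then its ratio is less than $\frac{k}{2k-1}-\frac1{1000L}$.
\end{theorem}

\subsection{Construction}
Define the parameters as follows:
\[ N=n+2,\quad\lambda=\frac1{k-1},\quad\sigma=\frac1{20L},\quad\theta=\frac2{\sigma N},\quad r=\frac N{1000L},\quad p=\frac2{2+2\lambda-\sigma}. \]
We have $\lambda\leq1/2$ and $0<p\leq1+\sigma$. For $0\leq v<N$, let
\[ G(v)=\frac N{p+1}\left(1-\Bigl(1-\frac vN\Bigr)^{p+1}\right). \]
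Its derivatives are
\begin{equation}\label{eq:G}
G'(v)=\Bigl(1-\frac vN\Bigr)^p,\quad G''(v)=-\frac{p\,G'(v)}{N-v},\quad G'''(v)=-\frac{(p-1)G''(v)}{N-v}.
\end{equation}
Since $G$ is nonnegative, increasing and concave, $f_0(\bx)=G(|\bx|)$ is a valid input by Theorem \ref{thm:WZ}. Run the algorithm on $f_0$, and let $Q$ consist of its queries and its output. Then $1\leq|Q|\leq2^L$. We will construct another input which agrees with $f_0$ on $Q$ and has a large value at a hidden vector $\bo\in[k]^V$.

We identify a solution $\bx$ with the $0/1$ vector in $\mathbb{R}^{V\times[k]}$ whose coordinate $(e,i)$ is $1$ when $\bx(e)=i$. Let $|\xi|$ be the sum of the coordinates of $\xi$, and let
\[ P=\{\xi\in\mathbb{R}_+^{V\times[k]}\mid|\xi|\leq n+1\}. \]
Given $\bo$, we call a coordinate $(e,i)$ right if $i=\bo(e)$, and wrong otherwise. For $\bq\in Q$, put
\[ \omega(\xi)=\sum_{(e,i)\ \mathrm{wrong}}\xi_{e,i},\qquad\omega_{\bq}(\xi)=\sum_{(e,i)\ \mathrm{wrong},\ \bq(e)=i}\xi_{e,i}. \]
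First we choose $\bo$ so that no query has unusually many right labels.

\begin{lemma}\label{lem:hidden}
There is $\bo\in[k]^V$ such that $|\bq|\leq r+(1+\lambda)\omega(\bq)$ for all $\bq\in Q$.
\end{lemma}
\begin{proof}
Take $\bo$ uniformly at random, and fix $\bq$. Then $Z=|\bq|-(1+\lambda)\omega(\bq)$ is a sum of at most $n$ independent terms. Each term is $1$ with probability $1/k$ and is $-\lambda$ otherwise, so it has mean $0$ and variance $\lambda$. Let $\beta=\min\{1,r/(2\lambda n)\}$. From $\exp(v)\leq1+v+v^2$ for $|v|\leq1$ and Markov's inequality, we get
\[ \Pr[Z>r]\leq\exp(\beta^2\lambda n-\beta r)\leq\exp(-\beta r/2). \]
By (\ref{eq:size}), $\beta r/2=\min\{r/2,\ r^2/(4\lambda n)\}\geq L$. Since $|Q|\exp(-L)<1$, the union bound proves the lemma.\qed
\end{proof}

Fix such $\bo$. For $\xi\in P$, we define
\begin{eqnarray}
S(\xi)&=&r+(1+\lambda-\sigma)\,\omega(\xi)+\frac\sigma\theta\ln\sum_{\bq\in Q}\exp\bigl(\theta\,\omega_{\bq}(\xi)\bigr),\label{eq:S}\\
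T(\xi)&=&\min\{|\xi|,S(\xi)\},\nonumber\\
F(\xi)&=&G(T(\xi))+\bigl(|\xi|-T(\xi)\bigr)\,G'(T(\xi)).\nonumber
\end{eqnarray}
We have $0\leq T\leq n+1<N$, so $F$ is well defined and nonnegative. The hard function $f$ is the restriction of $F$ to $\{0,1,\ldots,k\}^V$.

If we put $\sigma=0$ and $N=n$ and omit the last term of (\ref{eq:S}), we obtain the function of \cite{Chen} up to scaling. There, every wrong label raises $S$ by $1+\lambda$, and monotonicity forces $p\leq1/(1+\lambda)$. In (\ref{eq:S}), a wrong label has this full effect only if it agrees with the queries close to $\xi$. Two labels of one element cannot both do so. Since pairwise monotonicity concerns only the sum for two labels, it permits a larger $p$. This lowers the values seen by the algorithm.

\subsection{Analysis}

\begin{lemma}\label{lem:ksub}
The function $f$ is $k$-submodular.
\end{lemma}
\begin{proof}
For coordinates $a,b\in V\times[k]$, we denote partial derivatives by $S_a$, $S_{ab}$, $F_a$ and $F_{ab}$.

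We begin with $S$, which is smooth and convex. If $a$ is right, then $S_a=0$ everywhere. Given $\xi$, draw $\bq\in Q$ with probability proportional to $\exp(\theta\omega_{\bq}(\xi))$. For a wrong coordinate $a=(e,i)$, let $I_a$ be the indicator of the event $\bq(e)=i$. For wrong $a$ and $b$, we have
\begin{eqnarray}
S_a&=&1+\lambda-\sigma+\sigma\,\mathbb{E}[I_a]\ \in\ [1/2,\,3/2],\label{eq:S1}\\
S_{ab}&=&\sigma\theta\,\mathrm{Cov}(I_a,I_b)\ \geq\ -\frac{\sigma\theta}4\ =\ -\frac1{2N}.\label{eq:S2}
\end{eqnarray}
Now let $a=(e,i)$ and $b=(e,j)$ with $i\neq j$. If both are wrong, then $I_a+I_b\leq1$. If one is right, then $S_a+S_b\leq1+\lambda$. In both cases,
\begin{equation}\label{eq:Spair}
S_a+S_b\leq2+2\lambda-\sigma=2/p.
\end{equation}

Next we differentiate $F$. As functions of $(v,w)$, the expressions $G(v)$ and $G(w)+(v-w)G'(w)$ have the same value and the same gradient on the line $v=w$. The function $F$ uses the first for $v\leq w$ and the second for $v>w$, at $(v,w)=(|\xi|,S(\xi))$. So $F$ is continuously differentiable. Put $\tau=(|\xi|-T)/(N-T)\in[0,1]$. By (\ref{eq:G}), at every point of $P$ we have
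\begin{equation}\label{eq:F1}
F_a=G'(T)+(|\xi|-T)\,G''(T)\,S_a=G'(T)\,(1-p\tau S_a).
\end{equation}
From (\ref{eq:Spair}) and (\ref{eq:F1}), we get
\begin{equation}\label{eq:Fpair}
F_{(e,i)}+F_{(e,j)}\geq0\qquad(i\neq j).
\end{equation}

We claim that $F_a$ is nonincreasing in every coordinate $b$, including $b=a$. Consider a segment of $P$ in the direction $b$. Since $|\xi|-S(\xi)$ is concave, it is positive on a possibly empty subinterval. On the at most two remaining subintervals, $F_a=G'(|\xi|)$ is decreasing. As $F_a$ is continuous, it is enough to show $F_{ab}\leq0$ where $|\xi|>S$. There $T=S$, and (\ref{eq:G}) and (\ref{eq:F1}) give
\begin{eqnarray*}
F_{ab}&=&G''(S)S_b+(1-S_b)G''(S)S_a+(|\xi|-S)\bigl(G'''(S)S_aS_b+G''(S)S_{ab}\bigr)\\
&=&G''(S)\Bigl[S_a+S_b-S_aS_b-(p-1)\tau S_aS_b+(|\xi|-S)S_{ab}\Bigr].
\end{eqnarray*}
If $a$ or $b$ is right, the bracket equals $S_a+S_b\geq0$. If both are wrong, then (\ref{eq:S1}) and (\ref{eq:S2}) imply
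\begin{gather*}
S_a+S_b-S_aS_b=1-(1-S_a)(1-S_b)\geq\frac34,\\
(p-1)\tau S_aS_b\leq\frac94\sigma<\frac14,\qquad(|\xi|-S)S_{ab}\geq-\frac12.
\end{gather*}
So the bracket is again nonnegative. Since $G''<0$, the claim holds.

Finally, let $\chi_a$ be the unit vector of the coordinate $a$. For $\bx(e)=0$ and $a=(e,i)$, we have
\[ \Delta_{e,i}f(\bx)=\int_0^1F_a(\bx+v\chi_a)\,dv. \]
By the claim, this is nonincreasing in $\bx$, which is orthant submodularity. Let $b=(e,j)$ with $j\neq i$. Since $|\bx|\leq n-1$, the point $\xi=\bx+\chi_a+\chi_b$ lies in $P$. The claim and (\ref{eq:Fpair}) give
\[ \Delta_{e,i}f(\bx)+\Delta_{e,j}f(\bx)\geq F_a(\xi)+F_b(\xi)\geq0. \]
So $f$ is pairwise monotone, and Theorem \ref{thm:WZ} applies.\qed
\end{proof}

\begin{lemma}\label{lem:values}
We have $f(\bq)=f_0(\bq)$ for all $\bq\in Q$, and $f(\bo)\geq(1-\sigma/10)N$.
\end{lemma}
\begin{proof}
Let $\bq\in Q$. We keep only the term of $\bq$ in the sum in (\ref{eq:S}). Since $\omega_{\bq}(\bq)=\omega(\bq)$, Lemma \ref{lem:hidden} gives $S(\bq)\geq r+(1+\lambda)\omega(\bq)\geq|\bq|$. Hence $T(\bq)=|\bq|$ and $f(\bq)=G(|\bq|)$.

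The vector $\bo$ has no wrong label. So $T=T(\bo)$ satisfies
\[ T\leq r+\frac\sigma\theta\ln|Q|\leq\frac N{1000L}+\frac N{800L}. \]
By concavity, $G(T)\geq TG'(T)$. Using $p\leq2$, we obtain
\[ f(\bo)\geq nG'(T)\geq n\Bigl(1-\frac TN\Bigr)^2\geq N-2-2T. \]
By (\ref{eq:size}), $2\leq N/(2000L)$. Thus $2+2T\leq N/(200L)=\sigma N/10$.\qed
\end{proof}

\begin{proof}[of Theorem \ref{thm:lower}]
By Lemma \ref{lem:ksub}, $f$ is a valid input. The algorithm is deterministic and $f$ agrees with $f_0$ on $Q$. By induction, it makes the same queries on $f$ as on $f_0$, and it returns the same $\bz\in Q$. Hence $f(\bz)=G(|\bz|)\leq N/(p+1)$.

Put $\alpha=\frac k{2k-1}=1-\frac2{4+2\lambda}$. Since $\frac1{p+1}=1-\frac2{4+2\lambda-\sigma}$ and $4+2\lambda\leq5$, we have $\frac1{p+1}\leq\alpha-\frac{2\sigma}{25}$. From $\alpha\leq3/5$ and Lemma \ref{lem:values}, we get
\[ f(\bz)\leq\Bigl(\alpha-\frac{2\sigma}{25}\Bigr)N<\Bigl(\alpha-\frac\sigma{50}\Bigr)\Bigl(1-\frac\sigma{10}\Bigr)N\leq\Bigl(\alpha-\frac1{1000L}\Bigr)f(\bo). \]
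The maximum of $f$ is at least $f(\bo)$, so the theorem follows.\qed
\end{proof}

For large $k$, the loss $1/(1000L)$ exceeds the distance between $\frac k{2k-1}$ and $1/2$.

\begin{corollary}\label{cor:half}
Let $0<\epsilon\leq1/2000$, $k\geq1/\epsilon$ and $n\geq1/\epsilon^2$. Every deterministic $(1/2-\epsilon)$-approximation algorithm makes at least $2^{\lfloor1/(2000\epsilon)\rfloor}$ queries on some input. In particular, ratio $1/2$ needs $2^{\mathrm{\Omega}(\min\{k,\sqrt n\})}$ queries.
\end{corollary}
\begin{proof}
Let $L=\lfloor1/(2000\epsilon)\rfloor$. Then $k\geq2000L$ and $n\geq4\cdot10^6L^2$, so (\ref{eq:size}) holds. With fewer than $2^L$ queries, the ratio is less than
\[ \frac12+\frac1{4k-2}-\frac1{1000L}\leq\frac12-\frac1{2000L}\leq\frac12-\epsilon. \]
For the last statement, take $\epsilon=1/\min\{k,\sqrt n\}$.\qed
\end{proof}

\begin{corollary}\label{cor:fixed}
Let $k\geq3$, $0<\epsilon\leq1/1000$ and $n\geq1/\epsilon^3$. Every deterministic $(\frac k{2k-1}-\epsilon)$-approximation algorithm makes at least $2^{\lfloor1/(1000\epsilon)\rfloor}$ queries on some input. In particular, ratio $\frac k{2k-1}$ needs $2^{\mathrm{\Omega}(n^{1/3})}$ queries.
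\end{corollary}
\begin{proof}
For $L=\lfloor1/(1000\epsilon)\rfloor$, we have $n\geq10^9L^3$ and $1/(1000L)\geq\epsilon$. So Theorem \ref{thm:lower} applies. For the last statement, take $\epsilon=n^{-1/3}$.\qed
\end{proof}

The hard function is close to being monotone. By (\ref{eq:F1}) and $p(1+\lambda)\leq1+\sigma$, all its marginal values lie in $[-\sigma,1]$.

\section{Conclusion}
For nonmonotone $k$-submodular maximization with large $n$ and $k$, a deterministic $(1/2-\epsilon)$-approximation takes between $2^{\mathrm{\Omega}(1/\epsilon)}$ and $2^{\mathrm{O}(1/\epsilon)}nk$ queries. For $k=n$, the best ratio with $n^c$ deterministic queries is therefore $1/2-\mathrm{\Theta}(1/\log n)$ for each constant $c>2$. A randomized algorithm reaches $1/2$ with $\mathrm{O}(n^2)$ queries in the same setting.

One open problem concerns fixed $k$. Our analysis of Algorithm \ref{alg:main} stops at $1/2$, while randomized algorithms approach $\frac k{2k-1}$ for $k\geq5$. We do not know whether ratio $\frac k{2k-1}-\epsilon$ can be obtained deterministically with $2^{\mathrm{O}(1/\epsilon)}n^{\mathrm{O}(1)}$ queries. This would match Corollary \ref{cor:fixed}.

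Another problem is the precise cost of ratio $1/2$. For $k=n$, the exponents in Theorem \ref{thm:exact} and Corollary \ref{cor:half} differ by a factor of $\mathrm{O}(\sqrt{\log n})$. For $k$ much smaller than $\sqrt n$, we do not know whether $2^{\mathrm{O}(k)}n^{\mathrm{O}(1)}$ queries are enough.

\end{document}
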